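\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\Sph{\mathbb S^{d-1}}
\def\eps{\varepsilon}
\def\dist{\operatorname{dist}}

\begin{document}
\title{Separation Rates of Two-Sample Tests\\ by Trained Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A popular way to test whether two samples have the same law is to train a neural network to tell them apart. For $\beta$-smooth densities in dimension $d$, the smallest $L_2$ distance that can be detected from $n$ observations has order $n^{-2\beta/(4\beta+d)}$. Histogram and kernel tests attain this rate. For networks with a fully trained hidden layer, the known guarantees stop at the slower rate at which the difference can be estimated. We prove that a shallow ReLU network, fitted to the labels by least squares with weight decay, attains the optimal testing rate up to a logarithmic factor when $\beta$ exceeds an explicit threshold, which is at most $d$ for $d\geq3$. Either the training loss or a hold-out score may be used as the statistic. The proof shows that label noise forces the trained neurons to spread over the parameter space, so that the network responds to every weak smooth signal.
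\end{abstract}

\noindent{\it Keywords}: two-sample testing, shallow neural networks, weight decay, minimax separation rates, Radon--Kolmogorov--Smirnov test

\noindent{\it Mathematics Subject Classification (2020)}: 68T07, 62G10, 41A25

\section{Introduction}

Testing by classification goes back at least to Friedman \cite{Friedman}, and it is now commonly carried out with neural networks \cite{LopezPaz,ChengCloninger,DAgnolo}. Let $P,Q$ be probability measures on $D=\{x\in\RR^d:|x|\leq2\}$. We observe independent pairs $(X_i,Y_i)_{i=1}^n$, where $Y_i$ is a uniform random sign, $X_i\sim P$ if $Y_i=1$, and $X_i\sim Q$ if $Y_i=-1$. Two separate samples of size $n$ can be put in this form by tossing $n$ coins. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$. We measure its power on the following alternatives.

\begin{definition}\label{defalt}
For $\beta,L,\Delta>0$, let $\mathcal A(\beta,L,\Delta)$ be the set of pairs $(p,q)$ of probability densities on $D$ whose H\"older norms in $C^\beta(D)$ are at most $L$ and which satisfy
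$$p+q\geq1/L\ \hbox{ on }D,\qquad p(x)=q(x)\ \hbox{ for }|x|>1,\qquad\|p-q\|_{L_2(D)}\geq\Delta.$$
Here a function is in $C^\beta$ if its derivatives up to order $\lceil\beta\rceil-1$ are bounded and those of the highest order are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$.
\end{definition}

Arbitrary smooth densities supported in the unit ball are reduced to this case in Corollary \ref{adaptive}. The smallest order of $\Delta$ at which a test has uniformly high power is its \textbf{separation rate}. The best possible rate is $n^{-2\beta/(4\beta+d)}$ \cite{Ingster,AriasCastro}. It is attained by histogram tests \cite{AriasCastro}, by kernel tests \cite{LiYuan,Schrab}, and by classifiers built from bin counts \cite{GerberHan}. In all these procedures the features are prescribed in advance.

Less is known when the features are learned. Cheng and Cloninger \cite{ChengCloninger} studied network tests through approximation and estimation errors, and training in the kernel regime was analyzed in \cite{Khurana}. Paik, Celentano, Green and Tibshirani \cite{Paik} introduced the Radon--Kolmogorov--Smirnov (RKS) test, which maximizes the difference of sample means over shallow networks of bounded norm, and proved its consistency. Gerber, Jiang, Polyanskiy and Sun \cite[Section 5]{GerberJiang} showed that its halfspace version is not minimax optimal. To our knowledge, it has remained open whether training a standard network on the labels gives a test with the optimal exponent.

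The natural approach is to show that the network estimates the regression function $\EE[Y|X]$. Kim, Lee and Lei \cite{KimLeeLei} proved that a regression method with $L_2$ error $\Delta$ gives a test with separation rate $\Delta$. For shallow networks with weight decay and $\beta>(d+3)/2$, the error bounds of \cite{ParhiNowak,YangZhou} have order $n^{-(d+3)/(4d+6)}$ up to logarithms. No argument of this kind can pass the minimax estimation rate $n^{-\beta/(2\beta+d)}$. An optimal test has to detect differences that are too small to be estimated.

In this paper we obtain the optimal exponent for sufficiently smooth densities by studying what the network does with \emph{noise}. We prove that, when the weight decay is small enough, the neurons recruited to fit random labels leave no large hole in the parameter space. Their span then approximates every smooth function. This gives a lower bound on the curvature of the optimal training loss in every smooth direction, and a weak signal shifts the loss by more than its random fluctuation. Below, $\sigma(t)=\max\{t,0\}$ denotes the ReLU.

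\section{Main Results}

We use shallow networks with a skip connection and width $m\geq n+1$,
$$g(x)=a_0+w_0\cdot x+\sum_{j=1}^ma_j\sigma(w_j\cdot x-b_j).$$
For labels $y\in\RR^n$ and $\lambda>0$, all parameters are chosen to minimize
\begin{equation}\label{objective}
\mathcal L_y=\sum_{i=1}^n\big(y_i-g(X_i)\big)^2+\lambda\sum_{j=1}^m\big(a_j^2+|w_j|^2\big).
\end{equation}
Let $F(y)=\sum_iy_i^2-\min\mathcal L_y$ be the decrease of the objective achieved by training. Let $\hat g$ be any measurably chosen global minimizer for $Y=(Y_1,\dots,Y_n)$, and let $\eps$ be a uniform random vector in $\{-1,1\}^n$, independent of the data.

\begin{definition}\label{deftests}
The \textbf{training-loss test} rejects if $\PP_\eps\big(F(\eps)\geq F(Y)\big)\leq\alpha$. The \textbf{hold-out test} uses $n$ further observations $(X_i',Y_i')$ and rejects if
$$\sum_{i=1}^nY_i'\hat g(X_i')>\Big(2\log(1/\alpha)\sum_{i=1}^n\hat g(X_i')^2\Big)^{1/2}.$$
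\end{definition}

A training loss serves as the test statistic in \cite{DAgnolo}, and a hold-out mean in \cite{ChengCloninger,Kubler}. When $P=Q$, the labels are uniform signs independent of the inputs. Hence both tests have level $\alpha$, the second by Hoeffding's inequality. Our main result, proved in Section \ref{proofs}, concerns their power. Put
\begin{equation}\label{threshold}
\beta_d=\max\Big\{\frac{d+3}2,\ \frac{3d+2}4,\ \frac{1+\sqrt5}4\,d\Big\}.
\end{equation}
Thus $\beta_d=(d+3)/2$ for $d\leq4$, and $\beta_d\leq d$ for $d\geq3$.

\begin{theorem}\label{main}
Let $d\geq1$, $\beta>\beta_d$ and $L\geq1$. Define
$$\Delta_n=n^{-\frac{2\beta}{4\beta+d}}(\log n)^{\frac{(d+2)^2}2},\qquad R_n=n^{\frac2{4\beta+d}}(\log n)^{2d+6}.$$
Let $R\in[R_n/2,R_n]$, $\lambda=\sqrt n\,R^{-3/2}\log n$ and $\alpha\in[1/n,1)$. Then each test in Definition \ref{deftests} satisfies
$$\inf_{(p,q)\in\mathcal A(\beta,L,\Delta_n)}\PP(\hbox{the test rejects})\longrightarrow1\qquad\hbox{as }n\to\infty.$$
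\end{theorem}

The exponent cannot be improved by any test, and the RKS test does not reach it (Section \ref{discussion}). For example, when $d=3$ and $\beta=4$, it equals $8/19$. The estimation barrier is then $4/11$, the regression bounds quoted above give $1/3$, and the RKS test with ReLU neurons gives at most $2/7$. As $\beta$ grows, our exponent tends to $1/2$, although the networks are only piecewise linear.

The next result needs neither a lower bound on the densities nor knowledge of their smoothness.

\begin{corollary}\label{adaptive}
Fix $\alpha\in(0,1)$ and one of the two tests. Replace each input, independently with probability $1/2$, by a uniform point of $D$. Run the test at level $\alpha/(1+\log_2n)$ with $\lambda=\sqrt n\,2^{-3j/2}\log n$ for each integer $0\leq j\leq\log_2n$, and reject if any run rejects.

This procedure has level $\alpha$. For every $\beta>\beta_d$ and $L\geq1$, its power tends to $1$ uniformly over all densities $p,q$ supported in the unit ball, with norms at most $L$ in $C^\beta(\RR^d)$ and $\|p-q\|_{L_2}\geq2\Delta_n$.
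\end{corollary}

\section{Dual Formulation and Preliminary Analysis}\label{prelim}

In this section and the next, the assumptions of Theorem \ref{main} hold, $(p,q)\in\mathcal A(\beta,L,\Delta_n)$, and $n$ is large. The positive constants $c,C$ and the bounds expressed by $\lesssim$ and $o(\cdot)$ depend only on $d,\beta,L$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$.

The inputs have density $\mu=(p+q)/2$, and $\|\cdot\|_\mu$ is the corresponding $L_2$ norm. The regression function is $\eta=(p-q)/(p+q)$. It is supported in the unit ball, its norm in $C^\beta(\RR^d)$ is bounded, and $\|\eta\|_\mu\gtrsim\Delta_n$. We identify a function with its vector of values at the inputs and write $\langle u,v\rangle=\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle$, without normalization. Set
$$N=R^d,\qquad\Lambda=(\log n)^2,\qquad\rho=\Lambda^{d+3}/R,\qquad s=\frac{d+3}2,\qquad S=n\|\eta\|_\mu^2.$$
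The definitions and the inequality $\beta>(3d+2)/4$ give
\begin{equation}\label{scales}
S\gtrsim\sqrt N(\log n)^{d+4},\qquad n\rho^{2\beta}\lesssim\sqrt N,\qquad\zeta:=R^{d+1/2}/\sqrt n\leq n^{-c}.
\end{equation}

Fix a smooth kernel $J$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. The convolution $\eta_t$ of $\eta$ with $t^{-d}J(\cdot/t)$ satisfies, for $0<t\leq1$,
\begin{equation}\label{mollify}
\|\eta-\eta_t\|_\infty\lesssim t^\beta,\qquad\|\eta_t\|_\infty\lesssim t^{-d/2}\|\eta\|_\mu,\qquad\|\eta_t\|_{H^s}\lesssim t^{-s}\|\eta\|_\mu,
\end{equation}
where $H^s$ is the $L_2$ Sobolev space. Optimizing the first two bounds over $t$ yields $\|\eta\|_\infty\lesssim\|\eta\|_\mu^{2\beta/(2\beta+d)}$. The last term in \eqref{threshold} ensures that $4\beta^2>d(2\beta+d)$, so
\begin{equation}\label{supsmall}
\frac{N\|\eta\|_\infty}S\lesssim\frac Nn\,\Delta_n^{\frac{2\beta}{2\beta+d}-2}\leq n^{-c}.
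\end{equation}

We next recall the convex form of weight decay \cite{Bach,Ongie,ParhiNowak}. Let $\Theta=\Sph\times[-2,2]$ and $\sigma_z(x)=\sigma(\theta\cdot x-b)$ for $z=(\theta,b)\in\Theta$. The variation seminorm $V(g)$ is the least total variation of a signed measure $\nu$ such that $g-\int_\Theta\sigma_z\,d\nu(z)$ is affine on $D$. The integral is bounded by $4V(g)$. Hence the coefficients of the affine part and the Lipschitz constant of $g$ are $O(V(g)+\|g\|_\mu)$.

Neurons whose hyperplanes miss $D$ can be absorbed into the affine part. For the others, $a_j^2+|w_j|^2\geq2|a_j||w_j|$, with equality after rescaling. By Carath\'eodory's theorem, $n+1$ neurons reproduce the sample values of any $\int\sigma_z\,d\nu$ without increasing the total variation. It follows that
\begin{equation}\label{primal}
F(y)=\max_g\big\{2\langle y,g\rangle-\|g\|_n^2-2\lambda V(g)\big\}.
\end{equation}
Each minimizer of \eqref{objective} attains this maximum. On $D$ it is an affine function plus a finite sum $\sum_jc_j\sigma_{z_j}$ with $c_j\neq0$ and $\sum_j|c_j|=V(g)$. We call $\{z_j\}$ its \emph{active set}.

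As a function of the sample values, the least penalty $\lambda V$ is the support function of the closed symmetric convex set
$$K=\big\{u\in\RR^n:\ u\hbox{ is orthogonal to all affine functions},\ |\langle u,\sigma_z\rangle|\leq\lambda\hbox{ for all }z\in\Theta\big\}.$$
In particular, $|\langle u,f\rangle|\leq\lambda V(f)$ for $u\in K$. By Moreau's decomposition, the residual $y-g$ of a minimizer is the projection of $y$ onto $K$, and
\begin{equation}\label{dual}
F(y)=\dist(y,K)^2=\|g\|_n^2,\qquad\nabla F(y)=2g.
\end{equation}
Thus $F$ is even and convex with a Lipschitz gradient, and $\sqrt F$ is convex and $1$-Lipschitz. For $u\in K/2$ we have
$$\|g\|_n^2+\lambda V(g)=2\langle y,g\rangle-\|g\|_n^2-\lambda V(g)\leq2\langle y-u,g\rangle-\|g\|_n^2\leq\|y-u\|_n^2.$$
Therefore
\begin{equation}\label{size}
\|g\|_n^2+\lambda V(g)\leq\dist(y,K/2)^2.
\end{equation}

We use Talagrand's inequality in the following form \cite[Chapter 7]{BLM}. If $\xi$ has independent coordinates in $[-2,2]$ and $H$ is convex and $1$-Lipschitz, then
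\begin{equation}\label{talagrand}
\PP\big(|H(\xi)-\EE H(\xi)|>t\big)\leq Ce^{-ct^2},\qquad t>0.
\end{equation}
Let $\Omega_0$ be the event that every slab $\{|\theta\cdot x-b|\leq\sqrt d/R\}$ contains at most $Cn/R$ inputs. For large $C$ its complement has negligible probability, by Chernoff's bound for slightly wider slabs indexed by a $1/R$-net of $\Theta$.

\begin{lemma}\label{noise}
Fix inputs in $\Omega_0$. If $\xi$ has independent centered coordinates in $[-2,2]$, then $\dist(\xi,K/2)^2\lesssim N$ outside an event of negligible probability. In particular, $\EE F(\xi)\lesssim N$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the sample values of functions that are affine on each cube of a grid of mesh $1/R$. Its rank is $O(N)$, so \eqref{talagrand} gives $\|\Pi\xi\|_n^2\lesssim N$ outside an event of negligible probability.

It remains to show that $u=\xi-\Pi\xi\in K/2$. This vector is orthogonal to affine functions. A neuron is affine on the cubes that its hyperplane misses and is at most $\sqrt d/R$ on the other cubes. Hence $\|\sigma_z-\Pi\sigma_z\|_n^2\lesssim n/R^3$. By Hoeffding's inequality,
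$$\PP\big(|\langle u,\sigma_z\rangle|>\lambda/4\big)=\PP\big(|\langle\xi,\sigma_z-\Pi\sigma_z\rangle|>\lambda/4\big)\leq2e^{-c(\log n)^2}.$$
Take a union bound over an $n^{-2}$-net of $\Theta$. Passing to the nearest net point changes $\langle u,\sigma_z\rangle$ by $O(1/n)$, while $\lambda\geq1$. The bound in expectation follows because $F(\xi)\leq4n$.
\end{proof}

To pass between sums and integrals we use the norm
$$\|g\|_*=\max\big\{\sqrt{n/N}\,\|g\|_\mu,\ \lambda V(g)/N\big\}.$$

\begin{lemma}\label{transfer}
Let $\Phi$ be a deterministic family of at most $n^C$ functions, each bounded by $C$. With probability $1-o(1)$, all $g$ with $V(g)<\infty$ and all $\varphi\in\Phi$ satisfy
\begin{align}
\big|\|g\|_n^2-n\|g\|_\mu^2\big|&\leq N\|g\|_*^2/\log n,\label{isometry}\\
\Big|\langle\varphi,g\rangle-n\int\varphi g\,d\mu\Big|&\leq N\|g\|_*\log n,\label{cross}\\
N\|g\|_*^2&\leq2\|g\|_n^2+\lambda^2V(g)^2/N.\label{star}
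\end{align}
\end{lemma}

\begin{proof}
By homogeneity we may assume $\|g\|_*\leq1$. Averaging over the part of $D$ within distance $1/R$ of a point gives
$$\|g\|_\infty\lesssim\sqrt N\|g\|_\mu+\big(V(g)+\|g\|_\mu\big)/R\lesssim\zeta.$$
Add the constant $1$ to $\Phi$, and consider the finite quantities
$$E_1=\EE\sup_{\varphi,g}\Big|\sum_i\eps_i\varphi(X_i)g(X_i)\Big|,\qquad E_2=\EE\sup_g\big|\|g\|_n^2-n\|g\|_\mu^2\big|.$$
Apply Lemma \ref{noise} to each vector $(\eps_i\varphi(X_i)/C)_i$. Outside an event of negligible probability, all sums in $E_1$ are $O(\sqrt N\|g\|_n+\lambda V(g))$. Thus $E_1\lesssim\sqrt{N(N+E_2)}$. Symmetrization and contraction \cite[Chapter 11]{BLM} give $E_2\lesssim\zeta E_1$. Consequently $E_1\lesssim N$ and $E_2\lesssim\zeta N$.

By symmetrization, the expected supremum of the left side of \eqref{cross} is at most $2E_1$. Markov's inequality now proves \eqref{isometry} and \eqref{cross}. If the first term attains the maximum in $\|g\|_*$, then \eqref{star} follows from \eqref{isometry}. Otherwise it is immediate.
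\end{proof}

We also need two facts about approximation. Smoothing a target and then bounding its network representation by the Cauchy--Schwarz inequality in frequency is a technique used in \cite{Bach,MaoZhou}. We use its Radon transform version \cite{Ongie,MaoSiegelXu}. Let $\Sigma$ be the disjoint union of the $d$ faces $\Sigma_i=\{w\in[-1,1]^d:w_i=1\}$, with $(d-1)$-dimensional Lebesgue measure. For $d=1$ it is a single point of mass one.

\begin{lemma}\label{ridge}
Let $G\in H^s(\RR^d)$ be supported in $\{|x|\leq r\}$, where $r\geq1$. There is a function $\psi$ on $\Sigma\times\RR$ such that
$$G(x)-\int_\Sigma\int_\RR\psi(w,b)\sigma(w\cdot x-b)\,db\,dw$$
is affine on $\RR^d$. It satisfies $\|\psi\|_{L_2}\lesssim\|G\|_{H^s}$, and $|\psi(w,b)|\lesssim\|G\|_{L_1}(|b|-r|w|)^{-d-2}$ for $|b|>r|w|$.
\end{lemma}

Only $|b|\leq2|w|$ contributes to the seminorm on $D$. Hence \eqref{mollify} gives
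\begin{equation}\label{variation}
\lambda V(\eta_\rho)\lesssim\lambda\rho^{-s}\|\eta\|_\mu=\sqrt{SN}\,(R\rho)^{-s}\log n=o(\sqrt{SN}).
\end{equation}

The second fact is a local version of the results in \cite{Petrushev,LiuMaoXu} on approximation with prescribed neurons. Given $\kappa>0$, call a finite set $Z\subset\Theta$ \emph{$\delta$-dense} if every point of $\Sph\times[-2+\kappa,2-\kappa]$ is within distance $\delta$ of $Z\cup(-Z)$.

\begin{lemma}\label{span}
There are constants $\kappa\in(0,1/4]$ and $\delta_0>0$ with the following property. If $\delta\leq\delta_0$ and $Z$ is $\delta$-dense, then the span of the affine functions and $\{\sigma_z\}_{z\in Z}$ contains a function $f$ with
$$\|\eta_\rho-f\|_\mu\leq\Big(\frac18+C(\delta/\rho)^s\Big)\|\eta\|_\mu,\qquad V(f)\lesssim\rho^{-s}\|\eta\|_\mu.$$
\end{lemma}

Lemmas \ref{ridge} and \ref{span} are proved in the appendix. From now on $\kappa$ has the value given by Lemma \ref{span}.

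\section{Proof of the Main Results by Curvature Estimates}\label{proofs}

The main task is to show that a network trained on noisy labels has a dense active set. We probe a region of $\Theta$ with a function that has small variation and is almost orthogonal to every neuron outside that region. The probes are localized ridgelets, in the spirit of \cite{Candes}.

Let $\widehat\Psi$ be an even nonnegative bump function of Gevrey class $5/4$, supported in the balls of radius $1/2$ about $\pm e_1$. Normalize its inverse Fourier transform so that $\Psi(0)=1$. Then $\Psi$ is real, $|\Psi|\leq1$, and each derivative of $\Psi$ is $O(\exp(-|v|^{2/3}))$ at $v\in\RR^d$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $|v|\leq\kappa/8$ and to $0$ for $|v|\geq\kappa/4$. Put
$$\Psi_\Lambda(v)=\Psi(v)\chi(v/\Lambda),\qquad\omega=R/\Lambda^d.$$
For $\theta\in\Sph$, choose an orthogonal matrix $O$ with $O\theta=e_1$, and let $A=\operatorname{diag}(\omega,\Lambda,\dots,\Lambda)O$. For $|b|\leq2-\kappa/2$, define
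\begin{equation}\label{probe}
\varphi_{\theta,b}(x)=\Psi_\Lambda\big(A(x-b\theta)\big)/\mu(x).
\end{equation}
This function is bounded by $2L$. It is supported in an ellipsoid contained in $D$ and in the slab $|\theta\cdot x-b|\leq\Lambda/(4\omega)$.

\begin{lemma}\label{probes}
The function $\varphi=\varphi_{\theta,b}$ satisfies $V(\varphi)\lesssim\omega\sqrt\Lambda$. The integrals $\int\varphi\,d\mu$ and $\int x\varphi\,d\mu$ are negligible. So is $\int\varphi\sigma_z\,d\mu$, uniformly over those $z\in\Theta$ for which both $z$ and $-z$ are at distance more than $C\Lambda/\omega$ from $(\theta,b)$.
\end{lemma}

\begin{proof}
Let $G(v)=\Psi_\Lambda(v)/\mu(b\theta+A^{-1}v)$. Since $\|A^{-1}\|\leq1$, the $C^\beta$ norm of $G$ on a unit ball about $v$ is $O(\exp(-c|v|^{2/3}))$. As $\beta>s$, a partition of unity gives $\|G\|_{H^s}+\|G\|_{L_1}\lesssim1$. Lemma \ref{ridge} with $r=\Lambda$ and the Cauchy--Schwarz inequality yield $\|\psi\|_{L_1}\lesssim\sqrt\Lambda$. The substitution $v=A(x-b\theta)$ multiplies the length of each inner weight by at most $\omega$. This proves the first claim.

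The integral $\int|\Psi-\Psi_\Lambda|(1+|v|)\,dv$ is $O(\exp(-c\Lambda^{2/3}))$, which is negligible. After the same substitution, we may therefore replace $\Psi_\Lambda$ by $\Psi$ in the remaining claims. Since $\widehat\Psi$ vanishes near the origin, $\Psi$ is orthogonal to affine functions.

Let $z=(\theta',b')$, and let $\theta'_\perp$ be the component of $\theta'$ orthogonal to $\theta$. In the variable $v$, the neuron has direction $w=A^{-\top}\theta'$. If $|\theta'_\perp|>\Lambda/\omega$, the line $\RR w$ makes an angle larger than $\pi/4$ with $\RR e_1$ and misses the support of $\widehat\Psi$. By the Fourier slice theorem, the marginal of $\Psi$ in direction $w$ is zero, and so is its integral against the neuron.

Suppose instead that $|\theta'_\perp|\leq\Lambda/\omega$, so that $\theta'=\pm\theta+O(\Lambda/\omega)$. If the hyperplane $\theta'\cdot x=b'$ met the supporting ellipsoid, we would have $b'=\pm b+O(\Lambda/\omega)$ with the same sign. This is excluded when $C$ is large. Hence $\sigma_z$ is affine on the ellipsoid, and its integral is again negligible.
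\end{proof}

Fix a $1/R$-net $\mathcal N$ of $\Sph\times[-2+\kappa,2-\kappa]$ with $O(N)$ points. Attach to each $(\theta,b)\in\mathcal N$ the probes
\begin{equation}\label{stack}
\varphi_{\theta,\,b+l\Lambda/\omega},\qquad l=1,\dots,\lceil\Lambda\rceil,
\end{equation}
which have disjoint supports. Let $\Phi$ consist of all these probes and $\eta/\|\eta\|_\infty$. Each probe is at least a positive constant on a set of measure $c/(\omega\Lambda^{d-1})$. By Chernoff's bound, outside an event of negligible probability all probes satisfy
\begin{equation}\label{probenorm}
\|\varphi\|_n^2\gtrsim n/(\omega\Lambda^{d-1}).
\end{equation}
\emph{For the rest of the proof of Theorem \ref{main}, we condition on inputs for which $\Omega_0$, \eqref{probenorm} and the conclusions of Lemma \ref{transfer} hold.} These inputs have probability $1-o(1)$. Applying \eqref{isometry} to $\eta_\rho$ and using \eqref{scales}, \eqref{mollify} and \eqref{variation}, we get
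\begin{equation}\label{signal}
n\|\eta-\eta_\rho\|_\infty^2\lesssim\sqrt N=o(S),\qquad\|\eta\|_n^2=(1+o(1))S.
\end{equation}

\begin{lemma}\label{spread}
Fix $a\in[1/2,1]$ and $u\in\RR^n$ with $\|u\|_n^2\leq2N\log n$. Outside an event of negligible probability, every minimizer for the labels $y=a\eps+u$ has a $\delta$-dense active set, where $\delta=C\Lambda^2/\omega=C\rho/\Lambda$.
\end{lemma}

\begin{proof}
By Lemma \ref{noise} we may assume $\dist(y,K/2)^2\lesssim N\log n$. Then \eqref{size} and \eqref{star} give $\|g\|_*\lesssim\log n$ for every minimizer $g$.

For a probe $\varphi$, the Paley--Zygmund inequality shows that $|\langle\eps,\varphi\rangle|\geq\|\varphi\|_n/2$ with probability at least $3/16$. By symmetry, whatever the value of $\langle u,\varphi\rangle$, the inequality
\begin{equation}\label{large}
|\langle y,\varphi\rangle|\geq\|\varphi\|_n/4
\end{equation}
holds with probability at least $3/32$. These events are independent for the probes in \eqref{stack}. Thus, except with the negligible probability $|\mathcal N|(29/32)^\Lambda$, every point of $\mathcal N$ has a probe satisfying \eqref{large}.

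Suppose that the active set $Z$ of a minimizer $g$ is not $\delta$-dense. Then some point of $\mathcal N$ is at distance more than $\delta/2$ from $Z\cup(-Z)$. Let $\varphi$ be any of its probes. If the constant in $\delta$ is large, Lemma \ref{probes} applies to every active neuron and to the affine part of $g$. The absolute values of their coefficients have a sum at most polynomial in $n$, so $n\int\varphi g\,d\mu$ is negligible. Since $y-g\in K$, we obtain from \eqref{cross}
$$|\langle y,\varphi\rangle|\leq\lambda V(\varphi)+|\langle g,\varphi\rangle|\lesssim\lambda\omega\sqrt\Lambda+N\Lambda.$$
Together with \eqref{probenorm}, this gives
$$\frac{|\langle y,\varphi\rangle|}{\|\varphi\|_n}\lesssim\big((\omega/R)^{3/2}+\zeta\big)\Lambda^{(d+1)/2}=\Lambda^{1/2-d}+\zeta\Lambda^{(d+1)/2}=o(1).$$
This holds for every probe attached to the chosen point, which contradicts \eqref{large}.
\end{proof}

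For the lasso with a finite dictionary, the derivative of the fit with respect to the labels is almost everywhere the projection onto the active features \cite{TibshiraniTaylor}. The next proof uses a one-sided form of this fact, which we verify directly.

\begin{lemma}\label{curvature}
If $S\leq N\log n$ and $a\in[1/2,1]$, then
$$\EE F(a\eps+\eta)\geq\EE F(a\eps)+S/2.$$
\end{lemma}

\begin{proof}
Put $H(t)=F(a\eps+t\eta)$. Fix $t\in[0,1]$, and let $g$ be a minimizer for $a\eps+t\eta$. By Lemma \ref{spread}, with probability $1-o(1)$ its active set is $\delta$-dense with $\delta/\rho=o(1)$. On this event, take $f$ from Lemma \ref{span}. By \eqref{variation}, $N\|\eta_\rho-f\|_*^2\lesssim S$. Hence \eqref{isometry} and \eqref{signal} give
$$\|\eta-f\|_n\leq\big(1/8+o(1)\big)\sqrt S\leq\|\eta\|_n/2.$$

Use $g+\tau f$ as a competitor in \eqref{primal} for the labels $a\eps+(t+\tau)\eta$, and bound its variation by the sum of the absolute values of its neuron coefficients. For small $|\tau|$ no coefficient changes sign, so this sum is affine in $\tau$. The first-order terms involving $f$ cancel because $g$ is optimal. Therefore
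$$H(t+\tau)\geq H(t)+2\tau\langle\eta,g\rangle+\tau^2\big(\|\eta\|_n^2-\|\eta-f\|_n^2\big).$$
By \eqref{dual}, $H'(t)=2\langle\eta,g\rangle$. Thus, on the event above, $H''(t)\geq\frac32\|\eta\|_n^2$ whenever this derivative exists.

For every $\eps$, the function $H'$ is Lipschitz and nondecreasing. Also $\EE H'(0)=0$, because $\nabla F$ is odd. It follows that
$$\EE H(1)-\EE H(0)=\int_0^1(1-t)\,\EE H''(t)\,dt\geq\big(3/4-o(1)\big)\|\eta\|_n^2\geq S/2.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We show that, outside an event of negligible conditional probability, the value $\PP_\eps(F(\eps)\geq F(Y))$ is negligible and
\begin{equation}\label{snr}
\Gamma:=\frac{\sqrt n\int\hat g\eta\,d\mu}{\|\hat g\|_\mu}\geq(\log n)^2.
\end{equation}
Write $\xi=Y-\eta$. This vector satisfies the assumptions of Lemma \ref{noise}, so we may assume $\dist(\xi,K/2)^2\lesssim N$.

\medskip\noindent\emph{Weak signals: $S\leq N\log n$.}
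Let $\bar\eta=\|\eta\|_\infty$, which is $o(1)$ by \eqref{supsmall}. The function $M(a)=\EE F(a\eps)$ is convex, nonnegative and $O(N)$ on $[-2,2]$. Hence
$$|M(1\pm\bar\eta)-M(1)|\lesssim\bar\eta N=o(S).$$
Among distributions on an interval with a given mean, the one supported on the endpoints maximizes the expectation of every convex function. The variable $(1-\bar\eta)\eps_i+\eta(X_i)$ lies in $[-1,1]$ and has the same mean as $Y_i$. The variable $\xi_i$ is centered and lies in $[-1-\bar\eta,1+\bar\eta]$. Comparing one coordinate at a time and using Lemma \ref{curvature}, we get
\begin{equation}\label{means}
\begin{split}
\EE F(Y)&\geq\EE F\big((1-\bar\eta)\eps+\eta\big)\geq M(1)+S/2-o(S),\\
\EE F(\xi)&\leq M(1+\bar\eta)\leq M(1)+o(S).
\end{split}
\end{equation}

Each of $F(\eps)$, $F(\xi)$ and $F(Y)$ has mean $O(N\log n)$. Apply \eqref{talagrand} to $\sqrt F$ with $t=\log n$. Outside events of negligible probability, each of the three differs from its mean by $O(\sqrt N(\log n)^{3/2})$, which is $o(S)$ by \eqref{scales}. It follows from \eqref{means} that
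$$F(Y)\geq M(1)+S/3,\qquad F(Y)-F(\xi)\geq S/3,$$
whereas $\PP_\eps(F(\eps)\geq M(1)+S/3)$ is negligible. This proves the first assertion.

Convexity and \eqref{dual} give $2\langle\hat g,\eta\rangle\geq F(Y)-F(Y-\eta)\geq S/3$. Moreover, $\|\hat g\|_*\lesssim\log n$ by \eqref{size} and \eqref{star}. Using \eqref{cross} with $\varphi=\eta/\bar\eta$, and then \eqref{supsmall}, we find
$$n\int\hat g\eta\,d\mu\geq S/6-C\bar\eta N(\log n)^2\geq S/7.$$
Since $\sqrt n\|\hat g\|_\mu\lesssim\sqrt N\log n$, we have $\Gamma\gtrsim S/(\sqrt N\log n)$. Now \eqref{snr} follows from \eqref{scales}.

\medskip\noindent\emph{Strong signals: $S>N\log n$.}
Put $e=\hat g-\eta_\rho$. Comparing $\hat g$ with $\eta_\rho$ in \eqref{primal} gives
$$\|\hat g-\eta\|_n^2+2\lambda V(\hat g)\leq\|\eta_\rho-\eta\|_n^2+2\lambda V(\eta_\rho)+2\langle\xi,e\rangle.$$
Here $2\langle\xi,e\rangle\leq C\sqrt N\|e\|_n+\lambda V(e)$ and $V(\hat g)\geq V(e)-V(\eta_\rho)$. By \eqref{signal} and \eqref{variation},
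$$\|e\|_n^2+\lambda V(e)\lesssim N+\lambda V(\eta_\rho)=o(\sqrt{SN}).$$
Hence $\|e\|_n^2=o(S)$, and \eqref{star} gives $n\|e\|_\mu^2=o(S)$. Consequently
$$F(Y)=\|\hat g\|_n^2=(1+o(1))S,\qquad\Gamma=(1+o(1))\sqrt S.$$
Since $F(\eps)\lesssim N=o(S)$ outside an event of negligible probability, both assertions hold in this case too.

\medskip
As $\alpha\geq1/n$, the training-loss test rejects. For the hold-out test, condition on the training data and put $B=\sqrt n\|\hat g\|_\mu$. The sum $\sum_iY_i'\hat g(X_i')$ has mean $\Gamma B$ and variance at most $B^2$. By Chebyshev's inequality and \eqref{snr}, it exceeds $B(\log n)^2/2$ with probability $1-o(1)$. By Markov's inequality, $\sum_i\hat g(X_i')^2\leq B^2\log n$ with probability $1-o(1)$. The rejection threshold is then at most $\sqrt2B\log n$, so the hold-out test rejects as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{adaptive}]
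The replacement preserves the null hypothesis, so the level follows from a union bound. Under the alternative, the new densities on $D$ are $(p+|D|^{-1})/2$ and $(q+|D|^{-1})/2$. They form a pair in $\mathcal A(\beta,L',\Delta_n)$, where $L'$ depends only on $d,\beta,L$. For large $n$, one of the values $2^j$ lies in $[R_n/2,R_n]$, and $\alpha/(1+\log_2n)\geq1/n$. Theorem \ref{main} applies to that run.
\end{proof}

\section{Discussion}\label{discussion}

We compare Theorem \ref{main} with two lower bounds. In our sampling model, the RKS statistic of integer degree $k\geq0$ takes the form
$$T_k(y)=\sup_{\theta\in\Sph,\ 0\leq b\leq2}\Big|\sum_{i=1}^ny_i(\theta\cdot X_i-b)_+^k\Big|,$$
where degree zero means the indicator of a halfspace. We calibrate it by random signs, as in Definition \ref{deftests}. Part (a) below is the classical bound of Ingster \cite{Ingster}. Part (b) is a version for every degree of the suboptimality found in \cite{GerberJiang}. We check that both hold on our class of alternatives.

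\begin{proposition}\label{lower}
Fix $\alpha\in(0,1)$, $\beta>0$ and a sufficiently large $L$. The smallest power on $\mathcal A(\beta,L,\Delta)$ is at most $\alpha+o(1)$ in each of the following cases:

{\rm(a)} the test is any test of level $\alpha$, and $\Delta=o\big(n^{-2\beta/(4\beta+d)}\big)$;

{\rm(b)} the test is the RKS test of degree $k$, and $\Delta=o\big((n\log n)^{-\beta/(2\beta+d+2k+1)}\big)$.
\end{proposition}

\begin{proof}
Take a nonzero smooth function $B$ supported in $(0,1)^d$ whose moments up to order $k$ vanish, with $k=0$ in case (a). For signs $\tau_j$, put
$$\eta^\tau(x)=cM^{-\beta}\sum_j\tau_jB(Mx-j),$$
where the sum runs over the grid cubes of side $1/M$ inside the unit ball. For small $c$ and a suitable $M\asymp\Delta^{-1/\beta}$, the densities $(1\pm\eta^\tau)/|D|$ form a pair in $\mathcal A(\beta,L,\Delta)$. The input density $\mu$ is uniform.

(a) Average the likelihood ratio $\prod_i(1+Y_i\eta^\tau(X_i))$ over uniform signs $\tau$. Under the uniform null, the second moment of this average is
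$$\EE_{\tau,\tau'}\Big(1+\int\eta^\tau\eta^{\tau'}d\mu\Big)^n\leq\exp\big(Cn^2M^{-4\beta-d}\big)\longrightarrow1.$$
Hence the total variation distance between the mixture and the null tends to zero.

(b) A hyperplane cuts $O(M^{d-1})$ cubes. Only these contribute to $\int\eta^\tau(\theta\cdot x-b)_+^k\,d\mu$, and each contributes $O(M^{-\beta-d-k})$. The integral is Lipschitz in $(\theta,b)$. Hoeffding's inequality on a net of polynomial size therefore gives a choice of signs with
$$\sup_{\theta,b}\Big|\int\eta^\tau(\theta\cdot x-b)_+^k\,d\mu\Big|\lesssim M^{-\beta-(d+2k+1)/2}\sqrt{\log M}=o(n^{-1/2}).$$
Generate $Y_i$ by setting it equal to $\operatorname{sgn}\eta^\tau(X_i)$ with probability $|\eta^\tau(X_i)|$ and to an independent uniform sign $\eps_i'$ otherwise. Then $\EE(Y_i-\eps_i')^2\to0$. The last display and the maximal inequality for VC classes \cite[Theorem 2.14.1]{VaartWellner} give $T_k(Y-\eps')/\sqrt n\to0$ in probability.

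By the multiplier central limit theorem \cite[Section 2.9]{VaartWellner}, the conditional law of $T_k(\eps)/\sqrt n$ converges in probability to the law of the supremum norm of a nonzero continuous centered Gaussian process. This law has no atoms, and it is also the limit law of $T_k(Y)/\sqrt n$. The $p$-value is therefore asymptotically uniform.
\end{proof}

Apart from the treatment of affine functions, $T_1$ maximizes $\langle Y,g\rangle$ over the unit ball of $V$. The statistic \eqref{primal} uses the same networks and the same seminorm, with the additional term $\|g\|_n^2$. Thus this one term raises the exponent from at most $\beta/(2\beta+d+3)$ to $2\beta/(4\beta+d)$. A similar benefit of variance regularization is known for kernel tests \cite{Hagrass}, where the statistic is an explicit quadratic form. Lemmas \ref{spread} and \ref{curvature} replace that formula in our nonlinear setting.

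Our results do not cover $\beta\leq\beta_d$, and we do not know whether the tests are optimal there. The three terms in \eqref{threshold} come, in order, from the division by $\mu$ in \eqref{probe}, from the passage between sums and integrals, and from the comparison of binary labels with symmetric noise. We have not optimized the logarithmic factor. Finally, the theorem concerns global minimizers of \eqref{objective} and makes no claim about the time needed to find them.

\section*{Appendix}

This appendix contains the proofs of the two approximation lemmas. The first follows from Fourier inversion along lines. For the second, we replace the resulting integral by local quadrature rules on the given neurons and estimate the error by duality.

\begin{proof}[Proof of Lemma \ref{ridge}]
The map $(w,\tau)\mapsto\tau w$ from $\Sigma\times\RR$ to $\RR^d$ is bijective up to null sets and has Jacobian $|\tau|^{d-1}$. Since $s>d/2+1$, the function $(1+|\xi|)\widehat G(\xi)$ is integrable. Hence
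$$G(x)=\int_\Sigma G_w(w\cdot x)\,dw,\qquad G_w(t)=(2\pi)^{-d}\int_\RR\widehat G(\tau w)|\tau|^{d-1}e^{i\tau t}\,d\tau.$$
Put $\psi(w,\cdot)=G_w''$. By Plancherel's theorem,
$$\|\psi\|_{L_2}^2\lesssim\int_\Sigma\int_\RR|\tau|^{2d+2}|\widehat G(\tau w)|^2\,d\tau\,dw\leq\int_{\RR^d}|\xi|^{d+3}|\widehat G(\xi)|^2\,d\xi.$$
The function $\tau\mapsto\widehat G(\tau w)$ is the Fourier transform of a signed measure on $[-r|w|,r|w|]$ with total variation at most $\|G\|_{L_1}$. Away from the origin, the inverse Fourier transform of $|\tau|^{d+1}$ is a constant multiple, possibly zero, of $|t|^{-d-2}$. This gives the pointwise bound on $\psi$.

In particular, $(1+|b|)\psi$ is integrable. For almost every $w$, the functions $G_w$ and $\int\psi(w,b)\sigma(\cdot-b)\,db$ have the same second derivative and so differ by an affine function. Integration over $w$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{span}]
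Apply Lemma \ref{ridge} to $\eta_\rho$ with $r=5/4$. The part of the integral with $|b|>2|w|$ is affine on $D$. For $(2-2\kappa)|w|<|b|\leq2|w|$, we have $|\psi|\lesssim\|\eta_\rho\|_{L_1}\lesssim\|\eta\|_\mu$. That part therefore contributes at most $C\kappa\|\eta\|_\mu$ uniformly on $D$. Fix $\kappa\leq1/4$ with $C\kappa\leq1/8$. Let $\psi_0$ be the restriction of $\psi$ to $|b|\leq(2-2\kappa)|w|$, so that
$$\|\psi_0\|_{L_1}\lesssim\|\psi_0\|_{L_2}\lesssim\rho^{-s}\|\eta\|_\mu.$$

It suffices to discretize the integral over one face, say $w=(w',1)$. Tile $[-1,1]^{d-1}\times\RR$ by cubes $I$ of side $h\in[C_1\delta,2C_1\delta]$, where $C_1$ is a large constant. If $\delta_0$ is small, the cubes meeting the support of $\psi_0$ lie in $|b|\leq(2-\kappa)|w|$. Divide each $(\theta,b)\in Z$ with $\theta_d\neq0$ by $\theta_d$. This changes its neuron only by a nonzero factor and an affine function. Let $Z_I$ be the set of rescaled points lying in $I$. By density, each point of a cube $I$ meeting the support is within $C\delta$ of $Z_I$, with $C$ independent of $C_1$.

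For large $C_1$, Markov's inequality for polynomials gives $\|\pi\|_{L_\infty(I)}\leq2\max_{Z_I}|\pi|$ for all polynomials $\pi$ of degree at most $\lceil s\rceil$. By the Hahn--Banach theorem, as in \cite[Chapter 3]{Wendland}, there are weights $c_{I,z}$ such that, for all these polynomials,
$$\sum_{z\in Z_I}c_{I,z}\pi(z)=\int_I\psi_0\pi,\qquad\sum_{z\in Z_I}|c_{I,z}|\leq2\int_I|\psi_0|.$$
The network with these coefficients has variation $O(\rho^{-s}\|\eta\|_\mu)$.

To bound its error, take a smooth function $u$ supported in $D$ with $\|u\|_{L_2}\leq1$, and put
$$U(w',b)=\int u(x)\sigma(w'\cdot x'+x_d-b)\,dx,\qquad x=(x',x_d).$$
The integral of the error against $u$ is
$$\mathcal E(U)=\sum_I\Big(\int_I\psi_0U-\sum_{z\in Z_I}c_{I,z}U(z)\Big).$$
Let $k$ be an integer with $d/2<k\leq\lceil s\rceil$. By the Sobolev embedding and the Bramble--Hilbert lemma, a smooth function $W$ is uniformly within $Ch^{k-d/2}|W|_{H^k(I)}$ of a polynomial of degree less than $k$ on $I$. Since $\int_I|\psi_0|\leq h^{d/2}\|\psi_0\|_{L_2(I)}$, summation over the cubes gives
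\begin{equation}\label{BH}
|\mathcal E(W)|\lesssim h^k\|\psi_0\|_{L_2}|W|_{H^k([-1,1]^{d-1}\times\RR)}.\tag{A.1}
\end{equation}

Consider a derivative of $U$ of total order $k\geq2$, with multi-index $\gamma$ in the variables $w'$. Its Fourier transform in $b$ has modulus
$$|\tau|^{k-2}|\widehat{u_\gamma}(\tau w)|=|\tau|^{k-s}\,|\tau|^{(d-1)/2}|\widehat{u_\gamma}(\tau w)|,\qquad u_\gamma(x)=(x')^\gamma u(x).$$
By the change of variables in the preceding proof, $|\tau|^{(d-1)/2}\widehat{u_\gamma}(\tau w)$ has bounded $L_2$ norm. Split $U=U_0+U_1$ by a smooth frequency cutoff in $b$, so that $U_0$ has frequencies $|\tau|\leq2/h$ and $U_1$ has frequencies $|\tau|\geq1/h$. Put $k_0=\lceil s\rceil$ and $k_1=\lfloor s\rfloor$. Both are at least $2$ and larger than $d/2$, and the last display gives $|U_j|_{H^{k_j}}\lesssim h^{s-k_j}$ for $j=0,1$. Applying \eqref{BH} to each part yields
$$|\mathcal E(U)|\lesssim h^s\|\psi_0\|_{L_2}\lesssim(\delta/\rho)^s\|\eta\|_\mu.$$
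Take the supremum over $u$, sum over the $d$ faces and restore the affine part. Since $\mu$ is bounded, this proves the lemma.
\end{proof}

\end{document}
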